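# Frozen Progressive Masking: One-Bit Model Updates within Logarithmic Factors of Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Masked Random Noise (FedMRN) represents a model update by a one-bit mask over shared noise, and learns the mask during local training. It has not been known how good a mask such training can find. In this paper, we answer this question for a variant of its progressive masking in which masks, once set, stay frozen. The client repeatedly rounds a random fraction $p<1/2$ of the free coordinates to their signs and retrains the others. We bound the expected excess loss over the best real-valued update within the range of the noise. Suppose the loss is a linear function plus a function that is 1-Lipschitz in an arbitrary seminorm on $\mathbb R^d$. Apart from training errors, the excess is then $O(h\log^4 d)$, where $h$ is the hereditary discrepancy of the seminorm. It is $O(h)$ when the discrepancy of $k$ coordinates is $O(h(k/d)^\gamma)$ for some $\gamma>0$. For losses that are smooth with respect to a positive semidefinite matrix, it is $O(h^2\log^2 d)$. On the worst loss of each class, every mask has excess $\Omega(h)$ and $\Omega(h^2)$, respectively. The algorithm is never told the seminorm. For convex losses, projected SGD keeps the total training error within a constant factor of its usual bound. As a by-product, Spencer's $O(\sqrt d)$ discrepancy bound is attained by repeatedly solving a linear program and rounding a random quarter of its free variables.

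## 1 Introduction

In federated learning (FL) [1], clients train a shared model on private data and send their updates to a server, which averages them. An update has as many entries as the model, so the uplink is often the bottleneck. Most remedies compress the update after local training has ended [2, 3].

Li et al. [4] proposed FedMRN, which moves compression into training. The update is the entrywise product of seeded random noise and a one-bit mask, and the client learns the mask by masking more and more coordinates as training proceeds. Their experiments suggest two conclusions: training a mask is about as effective as training real weights, and it is better than compressing afterwards. Their analysis treats masking as an additional unbiased error, as one would for a post-training compressor. It therefore does not say what learning the mask gains, or how the learned mask compares with the best one.

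In this paper, we address these questions for **Frozen Progressive Masking (FPM)**. FPM alternates two steps: it fixes a random group of coordinates to their signs, and it retrains the rest. The main difference from the progressive masking of [4] is that masks are never drawn again.

The benchmark is the *hereditary discrepancy* of the seminorm that measures the sensitivity of the loss. Even exhaustive search over all masks cannot beat it in the worst case. Known algorithms that approach this benchmark are built around the seminorm, through semidefinite programs, constrained random walks or optimization over its unit ball. We show that retraining alone comes within logarithmic factors of it, and within a constant factor in many cases.

The reason is a duality between retraining and learning. If the free coordinates cannot repair a rounding error, then some dual vector has much more $\ell_1$ mass on the random group than outside it. Such vectors are likely to exist only if the dual ball shatters large sets of coordinates. On a shattered set, every mask is bad.

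Our contributions are the following.

- We bound the excess loss of FPM, apart from training errors, for every loss whose second differences are controlled by a seminorm. The loss may be non-convex, and the seminorm may vary from point to point. For Lipschitz losses with a linear term, the bound is worst-case optimal up to $O(\log^4 d)$, and up to a constant under polynomial growth of the discrepancy (Theorem 1).
- For losses that are smooth with respect to a matrix, we reduce the factor to $O(\log^2 d)$ and give an explicit spectral bound (Theorem 2). If the matrix has unit diagonal and rank $r$, the excess is $O(r\log^2 d)$. Every post-training compressor with $O(1)$ bits per parameter incurs $\Omega(d)$ on some such loss (Proposition 3).
- For convex losses, $T$ stochastic gradients in total give the training error $O(G\sqrt{d/T})$ of ordinary projected SGD, where $G^2$ bounds their second moment. This order is optimal (Theorem 3 and Proposition 1).
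- We obtain a short constructive proof of Spencer's theorem. We also show that, with probability 0.99, every signing of a random 49% of the columns extends to a signing of discrepancy $O(\sqrt d)$ (Corollary 1).

## 2 Related Work

### 2.1 Masks and Communication Compression

DRIVE [2] and EDEN [3] rotate a finished update at random and quantize it, without consulting the loss. FedMRN [4] consults the loss while choosing its bits. Harbuzova, Ordentlich and Polyanskiy [5] show that, for Gaussian inputs, a single codebook can be nearly optimal for all quadratic losses known only to the encoder. Their proof is non-constructive. We keep the codebook of FedMRN and study how to search it by training.

### 2.2 Gradual Quantization

Alternating rounding with retraining is not a new algorithm. It is the idea of incremental network quantization [6] and of diving heuristics in integer programming [7]. GPTQ [8] is a version for quadratic losses. QuIP [9] analyzes that version for incoherent Hessians on an unbounded grid, and shows that clamping to a finite grid can spoil it. DiscQuant [10] connects weight rounding with discrepancy, and proves guarantees for approximately low-rank gradients using the Lovett–Meka walk. Our contribution is an analysis of plain rounding and retraining at one bit, with no assumption of incoherence or low rank.

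### 2.3 Discrepancy Minimization

Lovász, Spencer and Vesztergombi [11] related rounding to hereditary discrepancy. Spencer's theorem [12], which has geometric proofs by Gluskin [13] and Giannopoulos [14], was made constructive in [15, 16, 17, 18]. The closest of these algorithms are those of Rothvoss [17] and of Eldan and Singh [18], where a convex program with a random Gaussian objective decides which coordinates become integral. In FPM, these coordinates are chosen blindly, and the only objective is the loss itself.

When the norm is given, polynomial-time algorithms come within $O(\log d)$ of hereditary discrepancy in any norm [19], and within $O(\sqrt{\log d})$ in Euclidean norms [20]. We do not improve these factors. What we add is that ordinary training, with stochastic gradients only, achieves guarantees of the same kind.

Our proofs borrow several tools. Shattering was related to hereditary discrepancy by Mendelson [21], and to covering numbers in [22, 23]. We use the disambiguation argument of Alon, Hanneke, Holzman and Moran [24]. The supremum that we bound resembles the condition for $\ell_1$ decoding [25] and the offset Rademacher complexity [26].

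## 3 Methodology

### 3.1 Problem Formulation

Fix a round and a client. Let $\mathbf w\in\mathbb R^d$ be the global model, $F$ the continuous local loss, and $g\in\mathbb R^d$ the noise generated from the client's seed. With signed masks, FedMRN asks the client to solve

$$
\min_{m\in\{-1,1\}^d} f(m),\qquad f(x)=F(\mathbf w+g\odot x). \tag{1}
$$

Binary masks reduce to (1) by an affine change of variables. The best real-valued update within the range of the noise has loss

$$
f^*=\min_{x\in[-1,1]^d}f(x).
$$

We call $f(m)-f^*$ the *excess loss* of the mask $m$. All results hold for every fixed realization of $g$.

### 3.2 Frozen Progressive Masking

FPM maintains a set $I_j$ of free coordinates and the face $Q_j$ of the cube on which all other coordinates equal their masks. We set $\operatorname{sign}(0)=1$, although the upper bounds allow any rule for ties.

> **Algorithm 1: Frozen Progressive Masking with rate $p$**
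>
> Set $I_0=[d]$ and $Q_0=[-1,1]^d$. For $j=0,1,\dots$, while $I_j\neq\emptyset$:
>
> 1. **Train.** Find an approximate minimizer $x^j$ of $f$ on $Q_j$.
> 2. **Select.** Put each $i\in I_j$ into $S_j$ independently with probability $p$.
> 3. **Freeze.** Set $m_i=\operatorname{sign}(x^j_i)$ for $i\in S_j$. Let $I_{j+1}=I_j\setminus S_j$ and $Q_{j+1}=\{x\in Q_j: x_i=m_i \text{ for } i\in S_j\}$.
>
> Return $m$.

For fixed $p$, the expected number of stages is $O(\log d)$. The client uploads $m$ and its seed, and the server aggregates exactly as in FedMRN. We denote the training errors by

$$
\delta_j=f(x^j)-\min_{Q_j}f,\qquad \Delta=\mathbb E\sum_j\delta_j .
$$

## 4 Optimality Analysis

In this section, we state the guarantees for FPM, first for general seminorms and then for smooth losses. The proofs are in the Appendix. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C_p$ denotes a constant that depends only on $p$.

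For a seminorm $\|\cdot\|$ on $\mathbb R^d$ and $1\le k\le d$, define

$$
h(k)=\max_{|I|\le k}\ \min_{\varepsilon\in\{-1,1\}^I}\Big\|\sum_{i\in I}\varepsilon_ie_i\Big\|,
\qquad
b_k=\max_{|I|=k}\ \min_{\substack{\operatorname{supp}z\subseteq I\\ \|z\|_1=1}}\|z\|.
$$

The number $h=h(d)$ is the hereditary discrepancy. Taking $z=\varepsilon/k$ shows that $b_k\le h(k)/k$.

For a positive semidefinite matrix $H$ with principal submatrices $H_I$, define

$$
\tau(H)=\max\{\operatorname{tr}D:\ I\subseteq[d],\ D\text{ diagonal},\ 0\preceq D\preceq H_I\}.
$$

Let $h$ refer to the seminorm $\|z\|_H=(z^\top Hz)^{1/2}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Then

$$
\tau(H)\le h^2,\qquad \tau(H)\le\sum_j\min\{\lambda_j,\ \max_iH_{ii}\}. \tag{2}
$$

The first bound holds because $\varepsilon^\top H_I\varepsilon\ge\operatorname{tr}D$ for all signs $\varepsilon$. The second holds because the $j$-th largest entry of $D$ is at most both $\lambda_j$ and $\max_iH_{ii}$.

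**Assumption 1** (Bounded second differences). There are $q\in[1,2]$ and seminorms $\|\cdot\|_x$ such that, whenever $x\pm z\in[-1,1]^d$,

$$
f(x+z)+f(x-z)-2f(x)\le\|z\|_x^q .
$$

**Assumption 2** (Matrix smoothness). Assumption 1 holds with $q=2$ and $\|z\|_x^2=z^\top H_xz$ for some matrices $H_x\succeq0$.

When the seminorm depends on $x$, the symbols $h(k)$, $b_k$ and $\tau$ denote suprema over $x$. Assumption 1 holds with $q=1$ if $f$ is a linear function plus a function that is $\frac12$-Lipschitz in a seminorm. Assumption 2 holds if $\nabla^2f\preceq H$ on the cube. Neither assumption requires convexity.

**Theorem 1** (General seminorms). *Let Assumption 1 hold and let $0<p<1/2$. Then FPM satisfies*

$$
\mathbb E f(m)-f^*\le2\Delta+C_p\Big(\sum_{k=1}^d b_k\log^{2+1/q}\frac{ed}{k}\Big)^q. \tag{3}
$$

*The last term is at most $C_p\,h^q\log^{3q+1}(ed)$. If $h(k)\le\bar h\,(k/d)^\gamma$ for all $k$ and some $\gamma>0$, it is at most $C_{p,\gamma}\,\bar h^q$.*

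**Theorem 2** (Smooth losses). *Let Assumption 2 hold and let $0<p<1/2$. Then FPM satisfies*

$$
\mathbb E f(m)-f^*\le2\Delta+C_p\,\tau\log^2(ed)\le 2\Delta+C_p\,h^2\log^2(ed).
$$

For non-convex losses, making $\Delta$ small may be hard. For convex losses, it costs no more than ordinary training, up to a constant factor.

**Theorem 3** (Training by SGD). *Let $f$ be convex, with unbiased stochastic subgradients $\hat\nabla$ that satisfy $\mathbb E|\hat\nabla|^2\le G^2$ on the cube. Let $0<p<1/2$ and $r=\sqrt{1-p}$. In stage $j$, run $T_j=\lfloor T(1-r)r^j\rfloor$ steps of projected SGD on $Q_j$ with step size $\operatorname{diam}(Q_j)/(G\sqrt{T_j})$, and let $x^j$ be the average iterate. If $T_j=0$, take any $x^j\in Q_j$. Then FPM uses at most $T$ stochastic subgradients, and*

$$
\Delta\le C_p\,G\sqrt{d/T}.
$$

Both terms in these bounds are necessary.

**Proposition 1** (Lower bounds).

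*(a) Let $q=1$ and let $\|\cdot\|$ be any seminorm, or let $q=2$ and $\|\cdot\|=\|\cdot\|_H$ for any $H\succeq 0$. There is a convex $f$ satisfying Assumption 1 with this seminorm such that every mask has excess loss at least $h^q/2$.*

*(b) For every algorithm that outputs a mask after $T$ stochastic gradients, there is a linear $f$, with stochastic gradients of norm $G$, on which its expected excess loss is at least $\frac16G\sqrt{d/T}$.*

**Remark 1.** FPM does not depend on the seminorm. The theorems therefore apply with the best seminorms for which the assumptions hold.

**Remark 2.** The bias of sign rounding does no harm once the masks are frozen. The stochastic masking of [4], which draws $m_i\in\{-1,1\}$ independently with mean $x^j_i$, can also be used in step 3. If $f$ is 1-Lipschitz in a fixed seminorm and $p<1/3$, then (3) holds for this variant with $q=1$.

## 5 Examples and Ablations

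### 5.1 Spencer's Theorem by Rounding and Re-solving

For $f(x)=\frac12\|Ax\|_\infty$, each training step is a linear program.

**Corollary 1.** *Let $A\in[-1,1]^{d\times d}$ and $0<p<1/2$.*

*(a) FPM with exact training returns $m\in\{-1,1\}^d$ with $\mathbb E\|Am\|_\infty\le C_p\sqrt d$.*

*(b) Let $S$ contain each column independently with probability $p$. With probability at least 0.99, every signing of $S$ extends to some $m\in\{-1,1\}^d$ with $\|Am\|_\infty\le C_p\sqrt d$.*

Independent rounding gives only $O(\sqrt{d\log d})$. The proof of the corollary does not use Spencer's theorem. Part (b) fails for $p>1/2$, as a row of ones shows.

Other hereditary bounds of polynomial growth transfer in the same way. For example, set systems with primal shatter function $O(k^a)$, $a>1$, have $h(k)=O(k^{1/2-1/(2a)})$ [27]. By Theorem 1, FPM attains $O(d^{1/2-1/(2a)})$ on them.

### 5.2 Ablation on Progressive Masking

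The next proposition shows that the bound $1/2$ on the rate cannot be raised, that the selection must be random, and that some logarithmic factor is needed in Theorem 1.

**Proposition 2.** *In each of the following cases, there is a convex $f$ satisfying Assumption 1 with $q=1$ and $h=1$, for which $x^0=0$ is an exact minimizer and leads to the stated excess loss.*

*(a) If $p>1/2$, the expected excess is at least $(p-\frac12)d$.*

*(b) If $S_0$ is a fixed nonempty set, the excess is $|S_0|/2$.*

*(c) For fixed $p\in(0,1/2)$, the excess is $\Omega(\log d)$ with probability tending to one.*

### 5.3 Comparison with Post-Training Compression

A *post-training compressor* with $B$ bits per parameter receives a minimizer $u$ of the loss, but not the loss itself. It sends $Bd$ bits, from which the server reconstructs some $\hat u\in\mathbb R^d$. Shared randomness is allowed, so this covers DRIVE, EDEN and post-training stochastic masking.

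**Proposition 3.** *Let $H\succeq0$ have constant diagonal. For every post-training compressor with $B$ bits per parameter, there are $u\in[-1,1]^d$ and a diagonal sign matrix $E$ such that $f(x)=\frac12(x-u)^\top EHE\,(x-u)$ satisfies*

$$
\mathbb Ef(\hat u)\ge\frac{4^{-B}}{8\pi e}\operatorname{tr}H .
$$

*On all these losses, FPM with exact training and $0<p<1/2$ achieves $\mathbb Ef(m)\le C_p\,\tau(H)\log^2(ed)$.*

If $H$ has unit diagonal and rank $r$, then $\operatorname{tr}H=d$ and $\tau(H)\le r$. To match the guarantee of FPM at one bit, a post-training compressor then needs $\frac12\log_2\frac{d}{r\log^2(ed)}-O_p(1)$ bits per parameter.

### 5.4 Impact of the Random Noise

Suppose that $\nabla^2F\preceq H$ with $H\succeq0$, and that $|g_i|\le\alpha$ for all $i$. Theorem 2, together with (2) and (4) below, gives

$$
\mathbb Ef(m)-f^*\le2\Delta+C_p\,\alpha^2\log^2(ed)\sum_j\min\{\lambda_j,\ \max_iH_{ii}\}.
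$$

This bound depends on the noise only through its magnitude. The loss of independent stochastic masking can be as large as $\frac12\alpha^2\sum_j\lambda_j$. Up to logarithms, retraining thus caps every large eigenvalue at the largest curvature along a single coordinate.

## 6 Conclusion and Takeaways

In this paper, we showed that rounding random groups of coordinates and retraining the others is a near-optimal way to choose a one-bit mask. For the Lipschitz and smooth classes of Section 4, and apart from training errors, its worst-case excess loss is within logarithmic factors of that of exhaustive search. For convex losses, it needs only projected SGD. This supports the view of Li et al. that compression belongs inside local training, and it identifies hereditary discrepancy as the measure of what can be gained.

The results concern the local problem (1) with frozen masks. They do not cover the resampled straight-through procedure of [4], or convergence over many rounds. We also do not know the best powers of the logarithm.

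# Appendix

## A Notations and General Lemmas

### A.1 Additional Notations

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The dual ball of a seminorm on $\mathbb R^n$ is

$$
W=\{v:\langle v,z\rangle\le\|z\|\text{ for all }z\}.
$$

It is compact, convex and symmetric, and $\|z\|=\max_{v\in W}\langle v,z\rangle$.

Let $V_j=\min_{Q_j}f$ and $n_j=|I_j|$. Then $V_0=f^*$, and the final value of $V_j$ is $f(m)$. In stage $j$, the *slack* of coordinate $i$ is $s_i=1-|x^j_i|$. Note that $m_i-x_i^j=s_im_i$ for $i\in S_j$. The *repair cost* is

$$
R_j=\min\big\{\|z\|_{x^j}:\ z\in\mathbb R^{I_j},\ z_i=m_i-x^j_i\text{ on }S_j,\ |z_i|\le s_i\text{ on }I_j\setminus S_j\big\}.
$$

We set $R_j=\delta_j=0$ after the algorithm stops. We write $\mathbb E_j$ for expectation conditional on everything up to the choice of $x^j$.

We use two elementary facts. First, for every diagonal matrix $\Sigma$,

$$
\tau(\Sigma H\Sigma)\le\max_i\Sigma_{ii}^2\cdot\tau(H). \tag{4}
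$$

Indeed, if $0\preceq D\preceq(\Sigma H\Sigma)_I$, then $D_{ii}=0$ wherever $\Sigma_{ii}=0$. After removing these indices, we have $\Sigma_I^{-1}D\Sigma_I^{-1}\preceq H_I$.

Second, $\mathbb En_j=d(1-p)^j$, so Markov's inequality gives, for $1\le k\le d$,

$$
\sum_{j\ge0}\mathbb P(n_j\ge k)\le\sum_{j\ge0}\min\Big\{1,\frac{d(1-p)^j}{k}\Big\}\le C_p\log\frac{ed}{k}. \tag{5}
$$

### A.2 General Lemmas

We need four lemmas, which are proved in Section G.

**Lemma 1** (One stage). *Under Assumption 1, $V_{j+1}\le V_j+2\delta_j+R_j^q$.*

**Lemma 2** (Few level sets). *Let $W$ be the dual ball of a seminorm on $\mathbb R^n$, and let $\theta>1$ and $t>0$. There is a family $\mathcal C_t$ of subsets of $[n]$ such that every $v\in W$ has some $J\in\mathcal C_t$ with*

$$
\{i:v_i>\theta t\}\subseteq J\subseteq\{i:v_i>t\},
$$

*and $\log|\mathcal C_t|\le2\ell(t)$, where*

$$
\ell(t)=\sum_{k=1}^n\mathbf 1\Big\{t\le\frac{2b_k}{\theta-1}\Big\}\log^2\frac{en}{k}.
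$$

**Lemma 3** (Negative drift). *Let $W$ be as in Lemma 2 and let $\rho<1$. Let $X_1,\dots,X_n\in[-2,2]$ be independent, with $\mathbb EX_i^+\le\rho\,\mathbb EX_i^-$. Then $U=\max_{v\in W}\sum_iX_i|v_i|$ satisfies*

$$
(\mathbb EU^2)^{1/2}\le C_\rho\sum_{k=1}^nb_k\log^2\frac{en}{k}.
$$

**Lemma 4** (A linear repair map). *Let $A$ be a matrix with $n$ columns and let $0<\sigma\le1$. There is an $n\times n$ matrix $Y$ whose rows have Euclidean norm at most $\sigma$, such that*

$$
\|A(\mathrm{Id}-Y)\|_F^2\le C\sigma^{-2}\tau(A^\top A),
$$

*where $C$ is an absolute constant.*

## B Proof of Theorem 1

Fix a stage $j$, and let $W$ be the dual ball of $\|\cdot\|_{x^j}$ restricted to $\mathbb R^{I_j}$. Restriction does not increase the numbers $b_k$. The feasible set in the definition of $R_j$ is compact and convex, so the minimax theorem gives

$$
R_j=\max_{v\in W}\Big[\sum_{i\in S_j}(m_i-x^j_i)v_i-\sum_{i\in I_j\setminus S_j}s_i|v_i|\Big]\le\max_{v\in W}\sum_{i\in I_j}X_i|v_i|. \tag{6}
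$$

Here $X_i=|m_i-x^j_i|$ if $i\in S_j$, and $X_i=-s_i$ otherwise. These variables are conditionally independent, with $\mathbb E_jX_i^+=ps_i$ and $\mathbb E_jX_i^-=(1-p)s_i$. Hence Lemma 3 applies with $\rho=p/(1-p)<1$. Since $q\le2$ and $n_j\le d$,

$$
\mathbb E_jR_j^q\le C_p\Big(\sum_{k=1}^d\mathbf 1\{n_j\ge k\}\,b_k\log^2\frac{ed}{k}\Big)^q .
$$

Take expectations and sum over $j$. Minkowski's inequality, for the product of the probability measure and the counting measure on $j$, gives

$$
\Big(\sum_j\mathbb ER_j^q\Big)^{1/q}\le C_p\sum_{k=1}^db_k\log^2\frac{ed}{k}\Big(\sum_j\mathbb P(n_j\ge k)\Big)^{1/q}.
$$

Now apply (5), and sum Lemma 1 over the stages. This proves (3).

The other two claims follow from $b_k\le h(k)/k$. For the first, use $\sum_{k\le d}1/k\le\log(ed)$. For the second, the indices with $2^{-l-1}<k/d\le2^{-l}$ contribute $O(\bar h\,2^{-\gamma l}(l+1)^3)$ to the sum in (3), and this is summable over $l\ge0$. ∎

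*Proof of Remark 2.* If $z$ attains $R_j$, then $x^j+z\in Q_{j+1}$. The Lipschitz condition gives $V_{j+1}\le V_j+\delta_j+R_j$, which replaces Lemma 1. Inequality (6) still holds, and now

$$
\mathbb E_jX_i^+=p\big(1-(x^j_i)^2\big)\le2ps_i .
$$

Lemma 3 applies with $\rho=2p/(1-p)<1$, and the rest of the proof is unchanged. ∎

## C Proof of Theorem 2

Fix a stage $j$ with $n=n_j\ge1$. Let $\Sigma=\operatorname{diag}(s_i)_{i\in I_j}$, and write $\Sigma(H_{x^j})_{I_j}\Sigma=A^\top A$. Denote the columns of $A$ by $a_i$. By (4), $\tau(A^\top A)\le\tau$.

Substituting $z=\Sigma\zeta$, we see that $R_j^2$ is the minimum of $|A\zeta|^2$ over all $\zeta\in[-1,1]^{I_j}$ that agree with $m$ on $S_j$. Put

$$
\beta_i=\mathbf 1\{i\in S_j\},\qquad c=\tfrac12-p,\qquad v_i(\phi)=\langle a_i,\phi\rangle .
$$

Since $|A\zeta|^2=\max_\phi\,[2\langle\phi,A\zeta\rangle-|\phi|^2]$, the minimax theorem gives

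$$
R_j^2\le\max_\phi\Big[2\sum_i(2\beta_i-1)|v_i(\phi)|-|\phi|^2\Big]
=\max_\phi\Big[4\sum_i(\beta_i-p)|v_i(\phi)|-P(\phi)\Big],
$$

where $P(\phi)=4c\sum_i|v_i(\phi)|+|\phi|^2$.

The right side is convex in each variable $\beta_i-p$, which is centered and lies in $[-1,1]$. Its expectation therefore does not decrease when these variables are replaced by independent uniform signs $\varepsilon_i$.

Next we remove the absolute values from the signed sum, one coordinate at a time, as in the contraction principle [30]. For any functions $\Psi$ and $v$,

$$
\sup(\Psi+|v|)+\sup(\Psi-|v|)\le\sup_{\phi,\phi'}\big[\Psi(\phi)+\Psi(\phi')+|v(\phi)-v(\phi')|\big]=\sup(\Psi+v)+\sup(\Psi-v).
$$

It follows that

$$
\mathbb E_jR_j^2\le\mathbb E_\varepsilon\max_\phi\big[4\langle A\varepsilon,\phi\rangle-P(\phi)\big].
$$

If $\|y\|_\infty\le c$, then $P(\phi)\ge4\langle Ay,\phi\rangle+|\phi|^2$. Maximizing over $\phi$, we obtain

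$$
\mathbb E_jR_j^2\le4\,\mathbb E_\varepsilon\min_{\|y\|_\infty\le c}|A(\varepsilon-y)|^2. \tag{7}
$$

Take $Y$ from Lemma 4 with $\sigma^2=c^2/(6\log(ed))$. By Hoeffding's inequality,

$$
\mathbb P(\|Y\varepsilon\|_\infty>c)\le2d\,e^{-c^2/(2\sigma^2)}\le d^{-2}.
$$

In (7), choose $y=Y\varepsilon$ when this is feasible, and $y=0$ otherwise. In the second case, $|A\varepsilon|^2\le d^2\max_i|a_i|^2\le d^2\tau$, because singletons are allowed in the definition of $\tau$. Therefore

$$
\mathbb E_jR_j^2\le4\|A(\mathrm{Id}-Y)\|_F^2+4\tau\le C_p\,\tau\log(ed).
$$

By (5) with $k=1$, the expected number of stages is at most $C_p\log(ed)$. Summing Lemma 1 and using (2) completes the proof. ∎

## D Proof of Theorem 3

On a convex set of diameter $D$, projected SGD with $T'\ge1$ steps, step size $D/(G\sqrt{T'})$ and averaging has expected error at most $DG/\sqrt{T'}$ [31]. With no steps, the error is at most $DG$, because $f$ has subgradients of norm at most $G$.

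The face $Q_j$ has diameter $2\sqrt{n_j}$, and $\mathbb E\sqrt{n_j}\le\sqrt d\,r^j$. Also, $\max\{T_j,1\}\ge T(1-r)r^j/2$. Hence

$$
\Delta\le\sum_{j\ge0}\frac{2G\sqrt d\,r^j}{\sqrt{T(1-r)r^j/2}}=\frac{2\sqrt2}{\sqrt{1-r}\,(1-\sqrt r)}\,G\sqrt{\frac dT}.
$$

Finally, $\sum_jT_j\le T(1-r)\sum_jr^j=T$. ∎

## E Proofs of the Propositions

**Proposition 1(a).** Let $I$ attain the maximum in the definition of $h$, and let $u$ be the indicator vector of its complement. Set

$$
f(x)=\tfrac12\|x-u\|^q+h^q\sum_{i\notin I}(1-x_i).
$$

This function is convex. It satisfies Assumption 1 by the triangle inequality when $q=1$, and by the parallelogram law when $q=2$. We have $f^*=f(u)=0$. If $m_i=-1$ for some $i\notin I$, then $f(m)\ge2h^q$. Otherwise $m-u$ is a signing of $I$, so $f(m)\ge h^q/2$. ∎

**Proposition 1(b).** We use the standard testing argument, as in [32]. Let $\eta=1/(4\sqrt T)$, draw $\nu\in\{-1,1\}^d$ uniformly, and set $f(x)=\eta Gd^{-1/2}\langle\nu,x\rangle$. A stochastic gradient has independent coordinates $\pm G/\sqrt d$, with means $\eta G\nu_i/\sqrt d$.

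Flipping $\nu_i$ changes the law of $T$ gradients by relative entropy

$$
T\eta\log\frac{1+\eta}{1-\eta}\le3T\eta^2=\frac3{16}.
$$

By Pinsker's inequality, the total variation distance is less than $1/3$. Thus $m_i=\nu_i$ with probability at least $1/3$. Each such coordinate adds $2\eta G/\sqrt d$ to the excess, so the expected excess is at least $\frac23\eta G\sqrt d=\frac16G\sqrt{d/T}$. Some $\nu$ attains this average. ∎

**Proposition 2.** In each case, take $f(x)=\frac12\|x\|$ for the seminorm given below. Alternating signs show that $h=1$. Since $x^0=0$, all coordinates in $S_0$ are frozen to $1$.

(a) Let $\|x\|=|\sum_ix_i|$. Then $\sum_im_i\ge2|S_0|-d$, and the right side has expectation $(2p-1)d$.

(b) Let $\|x\|=|\sum_{i\in S_0}x_i|$. Then $f(m)=|S_0|/2$.

(c) Let $\|x\|=\max_{a\le b}|\sum_{i=a}^bx_i|$, and put $L=\lfloor\log d/(2\log(1/p))\rfloor$. Each of $\lfloor d/L\rfloor$ disjoint intervals of length $L$ lies in $S_0$ independently, with probability $p^L\ge d^{-1/2}$. With probability tending to one, at least one of them does, and then $f(m)\ge L/2$. ∎

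**Proposition 3.** Draw $u$ uniformly from the cube, and draw $E$ uniformly and independently. Given its randomness, the server has at most $2^{Bd}$ possible outputs. A ball of radius $a\sqrt d$ has volume at most $(2\pi ea^2)^{d/2}$. For $a=2^{-B}/\sqrt{2\pi e}$, the balls around all outputs therefore have total volume at most $1$, which is at most half the volume of the cube. Hence $\mathbb E|\hat u-u|^2\ge a^2d/2$.

Since $\hat u-u$ is independent of $E$,

$$
\mathbb Ef(\hat u)=\frac{\operatorname{tr}H}{2d}\,\mathbb E|\hat u-u|^2\ge\frac{4^{-B}}{8\pi e}\operatorname{tr}H .
$$

Some pair $(u,E)$ attains this average. The bound for FPM follows from Theorem 2 and (4), since $f^*=0$. ∎

## F Proof of Corollary 1

We first bound $b_k$ for $\|z\|=\|Az\|_\infty$ by a Gaussian measure argument, as in [13, 14]. Fix a set $I$ of $k$ columns, and let $\xi$ be a standard Gaussian vector in $\mathbb R^I$. Put $t=\sqrt{2\log(4d/k)}$.

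Each entry of $A\xi$ has variance at most $k$. It therefore exceeds $t\sqrt k$ in absolute value with probability at most $e^{-t^2/2}=k/(4d)$. Šidák's inequality [33] states that the Gaussian measure of an intersection of centered slabs is at least the product of their measures. Thus

$$
\mathbb P\big(\|A\xi\|_\infty\le t\sqrt k\big)\ge\Big(1-\frac k{4d}\Big)^d\ge e^{-k/2}.
$$

On the other hand, bounding the Gaussian density by its maximum gives

$$
\mathbb P\big(\|\xi\|_1\le k/10\big)\le(2\pi)^{-k/2}\frac{(k/5)^k}{k!}\le4^{-k}.
$$

Some vector lies in the first event and not in the second. Hence

$$
b_k\le10\sqrt{\frac{2\log(4d/k)}{k}},\qquad\text{and so}\qquad\sum_{k=1}^db_k\log^3\frac{ed}{k}=O(\sqrt d).
$$

Part (a) now follows from (3), with $q=1$ and $f^*=\Delta=0$.

For part (b), let $X_i=1$ on $S$ and $X_i=-1$ elsewhere. By Lemma 3 and Markov's inequality, $U\le C_p\sqrt d$ with probability at least 0.99. At $x^0=0$, the upper bound in (6) equals $U$ for every signing of $S$. So each signing of $S$ defines a face that contains a point $x$ with $\|Ax\|_\infty\le U$. Theorem 1, applied to $f$ on this face, gives a vertex $m$ of the face with $\|Am\|_\infty\le U+C_p\sqrt d$. ∎

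## G Proof of Lemmas

### G.1 Proof of Lemma 1

Let $z$ attain $R_j$, and write $x=x^j$. We have $|z_i|\le s_i$ for every $i\in I_j$, including those in $S_j$. Hence $x+z\in Q_{j+1}$ and $x-z\in Q_j$. By Assumption 1,

$$
V_{j+1}\le f(x+z)\le2f(x)-f(x-z)+R_j^q\le2(V_j+\delta_j)-V_j+R_j^q .
$$

This is the claim. ∎

### G.2 Proof of Lemma 2

Give $v\in W$ the label $1$ at coordinate $i$ if $v_i>\theta t$, the label $0$ if $v_i\le t$, and no label otherwise. A family $\mathcal V\subseteq W$ *shatters* $I\subseteq[n]$ if every pattern in $\{0,1\}^I$ is the labeling of $I$ by some member of $\mathcal V$. Let $N(\mathcal V)$ be the number of sets that $\mathcal V$ shatters. The empty set is counted exactly when $\mathcal V\ne\emptyset$.

*Shattered sets are small.* Suppose that $W$ shatters a set $I$ of size $k\ge1$, and let $z$ be supported on $I$. Choose $v\in W$ with label $1$ where $z_i>0$ and label $0$ on the rest of $I$. Choose $v'\in W$ with the opposite labels. Then

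$$
2\|z\|\ge\langle v-v',z\rangle\ge(\theta-1)t\,\|z\|_1,
$$

so $t\le2b_k/(\theta-1)$. Let $\nu$ be the largest size of a shattered set. Subsets of shattered sets are shattered, so for $\nu\ge1$,

$$
\nu\log^2\frac{en}{\nu}\le\sum_{k=1}^\nu\log^2\frac{en}{k}\le\ell(t). \tag{8}
$$

The vector $0\in W$ has label $0$ everywhere. If $\nu=0$, then no vector has a label $1$, and $\mathcal C_t=\{\emptyset\}$ works. From now on, assume $\nu\ge1$.

*Construction of the family.* We follow [24]. For a coordinate $i$, let $\mathcal V_0$ and $\mathcal V_1$ consist of the members of $\mathcal V$ with label $0$ and $1$ at $i$, respectively. A set shattered by either of them does not contain $i$. If both shatter $I$, then $\mathcal V$ also shatters $I\cup\{i\}$. Therefore

$$
N(\mathcal V_0)+N(\mathcal V_1)\le N(\mathcal V).
$$

Given $v\in W$, start with $\mathcal V=W$ and scan $i=1,\dots,n$. At each $i$, predict the label $a$ for which $N(\mathcal V_a)$ is larger, with ties resolved to $0$.

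- If $v$ has label $1-a$ at $i$, record a mistake, output $1-a$, and replace $\mathcal V$ by $\mathcal V_{1-a}$.
- Otherwise, output $a$ and leave $\mathcal V$ unchanged.

Let $J$ be the set of coordinates with output $1$. The output agrees with every label of $v$, so $J$ satisfies the required inclusions. Let $\mathcal C_t$ be the family of all sets obtained in this way.

*Counting.* The vector $v$ always remains in $\mathcal V$, so $N(\mathcal V)\ge1$ throughout. Each mistake reduces $N(\mathcal V)$ by at least half, and initially $N(W)\le(en/\nu)^\nu$. There are thus at most $M=\nu\log_2(en/\nu)$ mistakes, and $M\ge\nu$.

The positions of the mistakes determine the whole scan. If $M\le n$, this gives $|\mathcal C_t|\le(en/M)^M\le(en/\nu)^M$. If $M>n$, then $|\mathcal C_t|\le2^n\le(en/\nu)^M$. In both cases, $\log|\mathcal C_t|\le2\nu\log^2(en/\nu)$, and (8) completes the proof. ∎

### G.3 Proof of Lemma 3

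We may assume $\rho\ge1/2$. Put

$$
\theta=\frac{1+\rho}{2\rho}\in(1,\tfrac32],\qquad Z_i=\theta X_i^+-X_i^-,\qquad\lambda=\frac{1-\rho}{12}.
$$

Then $|Z_i|\le3$, $\ \mathbb EZ_i\le-\frac{1-\rho}2\mathbb EX_i^-$, and $\mathbb EZ_i^2\le3\,\mathbb E|Z_i|\le6\,\mathbb EX_i^-$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{\lambda Z_i}\le1$. Consequently, for every fixed $J\subseteq[n]$ and $a\ge0$,

$$
\mathbb P\Big(\sum_{i\in J}Z_i\ge a\Big)\le e^{-\lambda a}. \tag{9}
$$

For $v\in W$, the layer-cake formula gives

$$
\sum_iX_iv_i^+=\int_0^\infty\sum_i\Big(\theta X_i^+\mathbf 1\{v_i>\theta t\}-X_i^-\mathbf 1\{v_i>t\}\Big)\,dt .
$$

Let $U_t$ be the maximum of the integrand over $v\in W$. It is nonnegative because $0\in W$. Since $|v_i|=v_i^++(-v_i)^+$ and $W$ is symmetric,

$$
0\le U\le2\int_0^\infty U_t\,dt .
$$

The inclusions in Lemma 2 give $U_t\le\max_{J\in\mathcal C_t}\sum_{i\in J}Z_i$. If $\ell(t)=0$, then $\mathcal C_t=\{\emptyset\}$ and $U_t=0$. Otherwise $\ell(t)\ge1$, and (9) with a union bound gives

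$$
\mathbb P\big(\lambda U_t\ge2\ell(t)+a\big)\le e^{-a}\qquad(a\ge0).
$$

In that case $(\mathbb EU_t^2)^{1/2}\le(2\ell(t)+\sqrt2)/\lambda\le4\ell(t)/\lambda$. By Minkowski's integral inequality,

$$
(\mathbb EU^2)^{1/2}\le\frac8\lambda\int_0^\infty\ell(t)\,dt=\frac{16}{\lambda(\theta-1)}\sum_{k=1}^nb_k\log^2\frac{en}{k}.
$$

This proves the lemma. ∎

### G.4 Proof of Lemma 4

We use the following quantitative form of the Feichtinger conjecture [29], which rests on the solution of the Kadison–Singer problem [28].

> There is an absolute constant $C_0$ with the following property. If $\Gamma\succeq0$ has unit diagonal and operator norm at most $\kappa$, then its index set can be partitioned into at most $C_0\kappa$ blocks $K$, each with $\Gamma_K\succeq\mathrm{Id}/C_0$.

Consider the convex problem of minimizing $\|A(\mathrm{Id}-Y)\|_F^2$ subject to every row of $Y$ having squared norm at most $\sigma^2$. The point $Y=0$ is strictly feasible, so strong duality holds. Let $\Omega=\operatorname{diag}(\omega_i)\succeq0$ contain optimal multipliers, and define the matrix $M\succeq0$ by

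$$
x^\top Mx=\min_y\big[|A(x-y)|^2+y^\top\Omega y\big].
$$

Minimizing the Lagrangian column by column shows that the optimal value equals $\operatorname{tr}M-\sigma^2\operatorname{tr}\Omega$. This is at most $\sum_{i\in J}M_{ii}$, where $J=\{i:M_{ii}>\sigma^2\omega_i\}$.

The choices $y=0$ and $y=x$ show that $M\preceq A^\top A$ and $M\preceq\Omega$. In particular,

$$
M_J\preceq\Omega_J\preceq\sigma^{-2}\operatorname{diag}(M_J).
$$

Rescale $M_J$ to have unit diagonal, and apply the quoted result with $\kappa=\sigma^{-2}$. It partitions $J$ into at most $C_0\sigma^{-2}$ blocks $K$, each with

$$
\operatorname{diag}(M_K)/C_0\preceq M_K\preceq(A^\top A)_K .
$$

By the definition of $\tau$, every block has $\operatorname{tr}M_K\le C_0\,\tau(A^\top A)$. Summing over the blocks bounds the optimal value by $C_0^2\sigma^{-2}\tau(A^\top A)$. ∎
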